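# Finite Complete Relational Contracts for Equivalence over Uninterpreted Recursive Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular verification replaces the code of a library by a contract. For relational properties, it is unclear what such a contract should say, and whether a finite one can serve all clients. We settle this question for program equivalence, including co-termination, when procedures are deterministic and parameterless, and assignments and tests are uninterpreted symbols from a fixed finite vocabulary. Every recursive library has a computable finite contract from which all equivalences between its clients can be proved. Clients may contain loops, but no recursion of their own. The contract consists of conditional equations whose variables stand for continuations. Loop-free clients need no induction, and clients with loops need only a coupling invariant of linear size. Consequently, for a fixed library, client equivalence is decidable in nearly linear time, and inequivalent clients have a counterexample of linear length. We also exhibit a library of three procedures for which no finite set of first-order relational contracts is complete, whatever the number of calls they relate.

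## 1 Introduction

In modular deductive verification, a procedure is examined once, and its callers are then verified against its contract. *Relational properties*, which link several executions, fit less easily into this scheme. The main example is the equivalence of a program with its optimized or refactored version.

Blatter, Kosmatov, Prevosto and Le Gall [3] showed how to verify relational properties with a verification condition generator, without transforming the code. Their stated goal is a fully modular system, with relational contracts for procedures and coupling invariants for loops, and they suggest that co-termination will play a part in it. Sound systems of this kind exist [4,10,11]. Soundness leaves open whether a library can be specified *once*. Each new pair of clients might need a new relational property of the library, proved by a new induction over its code.

*Motivation.* The difficulty is present even when the data play no role. Two clients can perform the same assignments while calling different procedures, with call stacks that have no visible correspondence.

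```
J  ≜  if p then a else skip

y0 →  if p then { a; call y0 }        else b
y1 →  if p then { a; call y1; J }     else a
y2 →  if p then { a; call y2; J; J }  else a
```
**Fig. 1.** A library $\psi_0$ with assignments $a,b$ and test $p$.

**Example 1 (Motivating Example).** For the library of Fig. 1, $m\ge1$ and $j\in\{1,2\}$, consider the client
$$c_j^m\;\triangleq\;\mathtt{call}\ y_j;\ \underbrace{\mathtt{call}\ y_1;\dots;\mathtt{call}\ y_1}_{m-1\text{ times}};\ \mathtt{call}\ y_0 .$$
The clients $c_1^m$ and $c_2^m$ are equivalent whatever $a$, $b$ and $p$ mean. We will show that no finite set of valid first-order properties of the three procedures implies this for all $m$. Yet three rules suffice if they may mention an arbitrary continuation $k$:
$$
\begin{aligned}
&J;\mathtt{call}\ y_0\approx\mathtt{call}\ y_0,\\
J;k\approx k\ \Rightarrow\ &J;\mathtt{call}\ y_1;k\approx\mathtt{call}\ y_1;k,\\
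J;k\approx k\ \Rightarrow\ &\mathtt{call}\ y_1;k\approx\mathtt{call}\ y_2;k.
\end{aligned}
$$
To justify them, let $W$ be `while p do a`. Then $J;W$ is equivalent to $W$, and $\mathtt{call}\ y_0$ to $W;b$. If $J;k$ is equivalent to $k$, then $\mathtt{call}\ y_j;k$ is equivalent to $W;a;k$ for $j=1,2$. ∎

*Approach.* We prove that every library has a finite set of rules of this kind. We use the control structures of the language of [3], with uninterpreted assignments and tests. Equivalence in this setting corresponds to equivalence of deterministic pushdown automata [9], which Sénizergues proved decidable [16]. We borrow two tools from his proof, in the form given by Jančar [13]: a balancing operation and a bound on certain sequences of equations. Their proofs build a circular argument for each pair of programs, by executing the procedure bodies. We show that this argument can be cut off at a depth that depends only on the library. What remains at the cut is a set of small equations between parts of the clients. Each cut-off argument thus becomes one rule, and there are finitely many of them.

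*Contributions.* For a deterministic library over a fixed finite uninterpreted vocabulary, and clients without recursion of their own, we obtain:

- a computable finite contract that is sound and complete for client equivalence, with certificates of linear size that are non-circular for loop-free clients (Theorem 2);
- a decision procedure for client equivalence in time $O(n\,\alpha(n))$, where $n$ is the size of the clients and $\alpha$ is the inverse Ackermann function, and an $O(n)$ bound on shortest counterexamples (Theorem 3);
- a proof that no finite set of first-order contracts is complete for $\psi_0$, even for loop-free clients and even if contracts may use step counts and arithmetic (Theorem 4).

The constants depend on the library and the vocabulary. Those given by our proof are enormous, and we claim no practical bound on the size of the contract.

*Outline.* Section 2 presents the language, and Section 3 recalls the tools we borrow. Contracts are defined in Section 4 and generated in Section 5. Section 6 proves their completeness, and Section 7 gives the negative result. Related work and conclusions follow in Sections 8 and 9.

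## 2 Syntax and Semantics

### 2.1 Libraries, Clients, and Equivalence

Fix finite sets of *actions* $a$, which stand for assignments, and of *tests* $p$. Commands are given by
$$c ::= \mathtt{skip}\mid a\mid c;c\mid \mathtt{if}\ q\ \mathtt{then}\ c\ \mathtt{else}\ c\mid \mathtt{while}\ q\ \mathtt{do}\ c\mid \mathtt{call}\ y,$$
where $q$ is a Boolean combination of tests. A *library* $\psi$ maps finitely many procedure names to commands, which may be mutually recursive. We regard each loop of the library as a tail-recursive procedure, so that bodies are loop-free. A *client* is any command whose calls are to procedures of $\psi$.

An *interpretation* consists of a set of states, a total function on states for each action, and a predicate for each test. Commands are executed in the usual way. The semantics of [3], with its pointers and aliasing, is one interpretation.

**Definition 1 (Equivalence).** Two clients are *equivalent* if, in every interpretation and from every state, they both diverge or both terminate in the same state.

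Equivalence implies the relational property of [3] whose pre- and postcondition are equality of states. It adds co-termination.

### 2.2 Terms and Derivatives

A *grammar* consists of a finite alphabet $\Delta$ and a finite set of symbols with arities, including two constants $\checkmark$ and $\bot$. For each symbol $A$ of arity $r$ and each $\ell\in\Delta$, it specifies a finite term $A\cdot\ell$ over the variables $x_1,\dots,x_r$. We require $\checkmark\cdot\ell=\bot\cdot\ell=\bot$. Let $\rho\ge1$ bound the number of nodes of the terms $A\cdot\ell$.

A *term* is a finite or infinite tree over symbols and variables with finitely many distinct subterms. Their number is its *size*. A term is *ground* if it has no variables. The root has depth 0. A variable has height 0, a constant has height 1, and $A(T_1,\dots,T_r)$ is one higher than its highest child. We write $E\theta$ for the result of applying a substitution $\theta$ to $E$.

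*Derivatives* are defined by
$$A(T_1,\dots,T_r)\cdot\ell\triangleq(A\cdot\ell)[T_1/x_1,\dots,T_r/x_r],\qquad x\cdot\ell\triangleq\bot,$$
and extended to words. The *run* of $T$ on $w$ is the sequence of its derivatives by the prefixes of $w$. We say that $E$ *reaches* a variable $x$ if $E\cdot w=x$ for some $w$. Induction on $w$ gives three facts.

- **(D1)** If no proper prefix of $w$ leads $E$ to a variable, then $(E\theta)\cdot w=(E\cdot w)\theta$.
- **(D2)** If $E\cdot w$ is a variable, the run passes in order through all the subterms on a branch of $E$ ending in that variable. It spends at least one letter per level.
- **(D3)** $T\cdot w$ is obtained from a finite term of height at most $\rho|w|$ by substituting subterms of $T$ that occur at depth at most $|w|$. Its size exceeds that of $T$ by at most $\rho|w|$.

The *observation* of a term is the term itself if it is a variable or $\checkmark$, and a fixed blank otherwise. A word $w$ *separates* $T$ and $U$ if $T\cdot w$ and $U\cdot w$ have different observations. We write $T\sim U$ if no word separates them.

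### 2.3 From Commands to Terms

The *type* of a state is the truth assignment it gives to the tests. We use $\gamma,\delta$ for types. A letter is a pair $(a,\delta)$, meaning that $a$ is performed and yields a state of type $\delta$.

A call to $y$ from a state of type $\gamma$ performs an action, returns without any action, or diverges without any action. We say that $y$ is *active*, *idle* or *stuck* at $\gamma$, respectively. This is decidable, since a procedure that is re-entered before any action takes place diverges.

Besides $\checkmark$ and $\bot$, the grammar of $\psi$ has a symbol $a$ for each action and a symbol $y_\gamma$ for each procedure $y$ active at $\gamma$. These symbols take one argument per type, which is the continuation for a final state of that type. For a tuple of terms $\bar X=(X_\delta)_\delta$, define
$$
\begin{aligned}
[\![\mathtt{skip}]\!]_\gamma(\bar X)&\triangleq X_\gamma, \qquad [\![a]\!]_\gamma(\bar X)\triangleq a(\bar X),\\
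[\![c;c']\!]_\gamma(\bar X)&\triangleq[\![c]\!]_\gamma\big(([\![c']\!]_\delta(\bar X))_\delta\big),\\
[\![\mathtt{call}\ y]\!]_\gamma(\bar X)&\triangleq y_\gamma(\bar X),\ X_\gamma\text{ or }\bot,\quad\text{as $y$ is active, idle or stuck at }\gamma .
\end{aligned}
$$
A conditional is translated as the branch selected by $\gamma$. The translation of $\mathtt{while}\ q\ \mathtt{do}\ c$ is the tuple $\bar W$ with $W_\gamma=[\![c]\!]_\gamma(\bar W)$ if $\gamma$ satisfies $q$, and $W_\gamma=X_\gamma$ otherwise. An equation $W_\gamma=W_\gamma$ is read as $W_\gamma=\bot$, which makes the solution unique. We write $[\![c]\!]_\gamma$ for $[\![c]\!]_\gamma(\checkmark,\dots,\checkmark)$.

We set $a\cdot(a,\delta)=x_\delta$, and $a\cdot(a',\delta)=\bot$ for $a'\ne a$. To define $y_\gamma\cdot\ell$, start from $y_\gamma(\bar x)$ and keep replacing the procedure symbol at the root by the translation of its body. Since $y$ is active, this ends in a finite term with an action at the root. Its derivative by $\ell$ is $y_\gamma\cdot\ell$.

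**Lemma 1 (Adequacy).** *Clients $c,c'$ are equivalent if and only if $[\![c]\!]_\gamma\sim[\![c']\!]_\gamma$ for all $\gamma$. A separating word of length $r$ yields an interpretation and a state from which one client terminates after $r$ actions and the other does not end in the same state. The terms $[\![c]\!]_\gamma$ are represented by a graph computable in time $O(|c|)$, and they are finite if $c$ is loop-free.*

*Proof.* An execution step without an action leaves the term of the remaining command unchanged, except that entering an active procedure unfolds the root. This preserves all derivatives by letters. Hence $[\![c]\!]_\gamma$ is $\checkmark$ if $c$ terminates without an action, and $\bot$ if it diverges without one. Otherwise, let $a$ be the first action and $c_1$ the remaining command. The derivative of $[\![c]\!]_\gamma$ by $(a,\delta)$ is $[\![c_1]\!]_\delta$, and its derivatives by letters with another action are $\bot$.

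It follows that $[\![c]\!]_\gamma\cdot(a_1,\delta_1)\cdots(a_r,\delta_r)=\checkmark$ exactly when $c$, on meeting the types $\gamma,\delta_1,\dots,\delta_r$, performs $a_1,\dots,a_r$ and terminates. So if the terms are related by $\sim$, each terminating execution of one client is an execution of the other.

Conversely, suppose that this word leads $[\![c]\!]_\gamma$ to $\checkmark$, but not $[\![c']\!]_\gamma$. Take words over actions as states, and let each action append itself. Give the empty word type $\gamma$ and the word $a_1\cdots a_i$ type $\delta_i$. From the empty word, $c$ ends in $a_1\cdots a_r$ and $c'$ does not.

The graph has a node for each program point and type, and nodes for $\checkmark$ and $\bot$. Chains of steps without a symbol are contracted, and cycles of such steps are sent to $\bot$. This takes linear time. ∎

Sections 3 to 5 hold for an arbitrary grammar.

## 3 Levels of Equivalence

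The results of this section are due to Sénizergues [16]; see also Stirling [18]. We follow Jančar's formulation with terms [13], and give proofs because our conventions differ.

A *witness* of $(T,U)$ is a shortest separating word. Its length is the *level* $\mathrm{lev}(T,U)$, which is $\infty$ if $T\sim U$.

**Lemma 2.**

1. *For each $k$, the relation $\mathrm{lev}\ge k$ is an equivalence. If $\mathrm{lev}(T,T')>\mathrm{lev}(T,U)$, then $(T',U)$ has the same level and witnesses as $(T,U)$.*
2. *$\mathrm{lev}(T\cdot u,U\cdot u)\ge\mathrm{lev}(T,U)-|u|$. If $uw$ is a witness of $(T,U)$, then $w$ is a witness of $(T\cdot u,U\cdot u)$.*
3. *$\mathrm{lev}(E\theta,F\theta)\ge\mathrm{lev}(E,F)$.*
4. *If $\mathrm{lev}(x\theta,x\theta')\ge k$ for every $x$ that $E$ reaches, then $\mathrm{lev}(E\theta,E\theta')\ge k$. If $E$ is not a variable, the bound improves to $k+1$.*

*Proof.* Items 1 and 2 follow from the definition. For the others, apply (D1). If $w=uv$ with $E\cdot u=x$, then $(E\theta)\cdot w=(x\theta)\cdot v$. If there is no such prefix $u$, the observation of $(E\theta)\cdot w$ is that of $E\cdot w$. For item 3, note that when $|w|<\mathrm{lev}(E,F)$, the same case applies to $E$ and $F$, with the same $u$ and $x$. For item 4, note that $|v|\le|w|$, strictly if $E$ is not a variable. ∎

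Whenever $A(\bar x)$ reaches $x_i$, fix a shortest word $w_{A,i}$ leading there. These words are computable by the usual fixed-point iteration for context-free grammars. Let $M\ge1$ be strictly greater than all their lengths.

A term with root symbol $A$ *sinks* on a word $v$ if some prefix of $v$ leads $A(\bar x)$ to a variable. Its run then arrives at one of its children. A constant never sinks.

**Definition 2 (Balancing).** Let $|v|=M$, and suppose that $V=A(V_1,\dots,V_r)$ does not sink on $v$. *Balancing* $V$ against the *pivot* $W$ along $v$ turns $(V,W)$ into $(V',W\cdot v)$, where
$$V'\triangleq(A(\bar x)\cdot v)\,[\,W\cdot w_{A,i}\,/\,x_i\,]_i .$$
Variables that $A(\bar x)$ does not reach are replaced by $\bot$. The right-hand side of a pair is balanced symmetrically.

**Lemma 3.** *We have $\mathrm{lev}(V',W\cdot v)\ge\mathrm{lev}(V,W)-M$. If $vw$ is a witness of $(V,W)$, then $w$ is a witness of $(V',W\cdot v)$.*

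*Proof.* Let $\lambda=\mathrm{lev}(V,W)$. If $A(\bar x)$ reaches $x_i$, then $V_i=V\cdot w_{A,i}$, so $\mathrm{lev}(V_i,W\cdot w_{A,i})\ge\lambda-M+1$. Since $V\cdot v=(A(\bar x)\cdot v)[V_i/x_i]_i$, Lemma 2(4) gives $\mathrm{lev}(V\cdot v,V')\ge\lambda-M+1$. Both claims now follow from Lemma 2(1,2). ∎

**Lemma 4 (Bounded Descent).** *For every $m\in\mathbb N$ and $h:\mathbb N\to\mathbb N$ there is a number $B(m,h)$ with the following property. Let $E_j,F_j$, for $1\le j\le r$, be terms of size at most $h(j)$ over the same $m$ variables. If, for some $\theta$, the levels $\lambda_j=\mathrm{lev}(E_j\theta,F_j\theta)$ are finite and strictly decreasing, then $r\le B(m,h)$. The bound can be computed from the grammar, $m$, and a program for $h$.*

*Proof.* By induction on $m$. There are finitely many pairs of terms of size at most $h(1)$ over the given variables. Let $e$ be their largest finite level, or 0 if there is none. By Lemma 2(3), $(E_1,F_1)$ has a witness $w$, and $|w|\le e$. No proper prefix of $w$ leads either term to a variable. Otherwise it would lead both to the same variable, and $w$ would lead both to $\bot$.

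If neither $E_1\cdot w$ nor $F_1\cdot w$ is a variable, then $w$ separates $E_1\theta$ and $F_1\theta$. So $\lambda_1\le e$ and $r\le e+1$. This covers the case $m=0$.

Otherwise, say $E_1\cdot w=x$ and $F_1\cdot w=H\ne x$. By (D1), $\mathrm{lev}(x\theta,H\theta)\ge\lambda_1-e$. Let $H^*$ be the solution of $H^*=H[H^*/x]$. It does not contain $x$, and its size is at most $h(1)+\rho e$. We claim that
$$\mu\triangleq\mathrm{lev}(x\theta,H^*\theta)\ge\lambda_1-e .$$
This is clear if $H$ is a variable, since then $H^*=H$. Otherwise Lemma 2(4) gives $\mathrm{lev}(H\theta,H^*\theta)\ge\mu+1$. Hence $\mu\ge\min(\lambda_1-e,\mu+1)$, which proves the claim.

For $j\ge e+2$ we have $\lambda_j<\lambda_1-e$. By Lemma 2(1,4), replacing $x$ by $H^*$ in $E_j$ and $F_j$ does not change $\lambda_j$. The new terms use $m-1$ variables, so we can take
$$B(m,h)=e+1+B(m-1,h'),\qquad h'(j)=h(j+e+1)+h(1)+\rho e .$$

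To compute $e$, it suffices to decide $\sim$. Trace equivalence of regular ground terms of a deterministic first-order grammar is decidable [13,16]. Our relation reduces to it: treat variables as constants, and let each of them and $\checkmark$ enable a fresh letter of its own. ∎

## 4 Relational Contracts

A finite term describes a loop-free piece of code that calls the library and then jumps to one of its variables. The variables stand for the rest of the client.

**Definition 3 (Contract).** A *clause* has the form
$$E_1\approx F_1\wedge\dots\wedge E_r\approx F_r\ \Rightarrow\ E\approx F,$$
where $r\ge0$ and all terms are finite. It is *valid* if, for every ground substitution $\theta$ with $E\theta\not\sim F\theta$, there is an $i$ such that
$$\mathrm{lev}(E_i\theta,F_i\theta)<\mathrm{lev}(E\theta,F\theta).$$
A *contract* is a finite set of valid clauses.

A valid clause is a sound proof rule for $\sim$, that is, for equivalence under all interpretations. We do not claim that it is an implication within one particular interpretation. The strict inequality makes the rule usable around a loop.

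For a set $I$ of pairs of ground terms, let $I^*$ be the equivalence relation it generates.

**Definition 4 (Certificate).** Given a contract $\mathcal C$, a *certificate* for $(T,U)$ is a finite set $I$ of pairs of ground terms such that:

- $(T,U)\in I^*$;
- each pair of $I$ is the conclusion of an instance of a clause of $\mathcal C$ whose premises are all in $I^*$.

It is *non-circular* if $I$ can be ordered so that the premises used for each pair lie in the equivalence generated by the earlier pairs.

A certificate is a coupling invariant: it relates continuations in the two clients. A non-circular certificate is an ordinary derivation from the clauses by reflexivity, symmetry and transitivity. Checking either kind requires no access to the procedure bodies.

**Lemma 5 (Soundness).** *If $(T,U)$ has a certificate, then $T\sim U$.*

*Proof.* Suppose that some pair of $I$ has finite level, and choose one of least level $\lambda$. By Lemma 2(1), all pairs of $I^*$ have level at least $\lambda$. But validity gives a premise of smaller level, a contradiction. So $I^*\subseteq{\sim}$. ∎

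**Example 2.** For symbols $A,A'$ other than $\checkmark$, consider the clause with conclusion $A(\bar x)\approx A'(\bar x')$ and premises $A(\bar x)\cdot\ell\approx A'(\bar x')\cdot\ell$ for all letters $\ell$. It is valid, and it executes both sides in lockstep. Applied repeatedly to the clients of Example 1, such clauses produce ever longer lists of pending commands $J$. ∎

## 5 Contract Generation

We now construct clauses whose premises stay close to the subterms of the conclusion.

### 5.1 Contract Generator

Define the constants
$$L\triangleq\rho M^2,\qquad L'\triangleq(M+L)(1+\rho M),\qquad K\triangleq\rho(L'+2M).$$
The generator has one more parameter $d\ge K+M$, to be fixed in Lemma 8.

A term is *near* $S$ if it is obtained from a finite term of height at most $K$ by replacing each variable with a subterm of $S$ that occurs at depth at most $K$. This relation is preserved by substitution. The number of terms near a given $S$ is bounded by a constant.

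A *pattern* is a pair $(E,F)$ obtained from a pair of ground terms by replacing all subterm occurrences at depth $d+1$ with distinct variables, named in a fixed order. There are finitely many patterns, and every ground pair is an instance of exactly one.

Fix a pattern $(E,F)$. A term is *deep* if it occurs in $E$ or $F$ at depth greater than $K$. It is *small* if it is near some deep term.

**Definition 5 (Play).** Let $w=\ell_1\cdots\ell_d$, and put $v_t=\ell_{t+1}\cdots\ell_{t+M}$ for $t\le d-M$. A side of the current pair *sinks at time $t$* if it sinks on $v_t$. The *play* on $w$ starts at time 0 with the pair $(E,F)$ and both sides unlocked. At a time $t\le d-M$, it takes the first applicable step below.

1. **Stop.** If $t>0$ and both sides are small, output the current pair.
2. **Balance.** If an unlocked side does not sink at time $t$, balance it against the other side along $v_t$, preferring the left side if both qualify. Move to time $t+M$. The pivot's side is locked at all times before $t+M+L$.
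3. **Advance.** Take the derivative of both sides by $\ell_{t+1}$, and move to time $t+1$.

If the time exceeds $d-M$, the play ends without output.

Restricting the changes of balanced side, as our lock does, is an idea from [13,16,18].

At time $t$, all variables of the current pair have depth at least $d+1-t$. Thus no step meets a variable, and by (D1) each step commutes with substitution. Lemmas 2(2) and 3 give the following facts about the pair $(V,W)$ at time $t$, for every $\theta$.

- **(P1)** $\mathrm{lev}(V\theta,W\theta)\ge\mathrm{lev}(E\theta,F\theta)-t$.
- **(P2)** Equality holds in (P1) if $w$ is a prefix of a witness of $(E\theta,F\theta)$.

**Definition 6 (Generated Clauses).** A pattern is *compatible* if no word shorter than $d$ separates it. The set $\mathcal C$ has one clause for each compatible pattern $(E,F)$. Its conclusion is $E\approx F$, and its premises are the outputs of the plays on all words of length $d$.

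### 5.2 Correctness of the Generator

We must show that a play that follows a witness stops.

The *excess* of a term in a play is the least height of a finite term from which it is obtained by replacing each variable with a deep term. The terms of excess 0 are the deep ones. A child of a deep term is deep, and a child of any other term has smaller excess. The terms $E$ and $F$ have excess at most $K+1$. Taking a derivative adds at most $\rho$ per letter, and balancing adds at most $2\rho M$ to the excess of the pivot. Hence
$$\text{both sides have excess at most }K+1+2\rho t\text{ at time }t. \tag{1}$$

**Lemma 6 (Sinking).** *Suppose that the play only advances from time $t$ to time $t'$, and that one side sinks at every time in $[t,t')$. Let $e$ be its excess at time $t$. Then $t'-t<Me$, or at time $t'$ this side is $S\cdot u$ with $S$ deep and $|u|<M$.*

*Proof.* Starting at time $t$, the side passes through a chain of terms, each a child of the previous one, at intervals of at most $M$ letters. Suppose that it has made $i$ such descents by time $t'$. The last term of the chain was reached fewer than $M$ letters before $t'$. If $i\ge e$, that term is deep. Otherwise $t'-t<(i+1)M\le eM$. ∎

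Let $t_1<t_2<\cdots$ be the times at which the play balances, and let $W_1,W_2,\dots$ be the pivots.

**Lemma 7 (Pivots).** *The pivots lie in order on a single run of $E$ or of $F$, which arrives at $W_j$ after at most $t_j$ letters. If this run meets a deep term no later than $W_j$, then both sides are small at time $t_i+M$ for some $i\le j$.*

*Proof.* Let $t_0=0$, and let $W_0$ be whichever of $E,F$ is on the side of $W_1$. We show that $W_j=W_{j-1}\cdot zz'$, where $|z|\le M+L$ and $|zz'|\le t_j-t_{j-1}$. Moreover, the part of the run on $z'$ is a side of the play that only advances, and sinks at every time, until time $t_j$.

For $j=1$, both sides sink before $t_1$, and we take $z$ empty. For $j>1$, put $t=t_{j-1}+M$. The side just balanced is unlocked, so it sinks at every time in $[t,t_j)$. The other side sinks at every time in $[t+L,t_j)$. There are two cases.

- *$W_j$ is on the same side as $W_{j-1}$.* Let $z$ consist of the letters read between times $t_{j-1}$ and $\min(t+L,t_j)$, and $z'$ of the remaining letters up to $t_j$.
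- *$W_j$ is on the other side.* The lock has then expired, so $t_j\ge t+L$. At time $t$, this side is $G[W_{j-1}\cdot w_{A,i}/x_i]_i$, where $G=A(\bar x)\cdot v_{t_{j-1}}$ has height at most $\rho M$. It descends one level of $G$ within every $M$ letters. It cannot arrive at a constant of $G$, since it would do so before time $t+L$ and then fail to sink. So by time $t+L$ it has arrived at some $W_{j-1}\cdot w_{A,i}$. Take $z=w_{A,i}$, and let $z'$ consist of the letters read from then until $t_j$.

This proves the first claim. Now suppose that the part of the run from $W_{i-1}$ to $W_i$ meets a deep term. If it does so during $z'$, apply Lemma 6 from that point with $e=0$. If it does so during $z$, the excess at the end of $z$ is at most $\rho(M+L)$, and we apply Lemma 6 to $z'$. In each case,
$$W_i=S\cdot u\quad\text{with $S$ deep and }|u|\le(M+L)+M\rho(M+L)=L'.$$
After balancing against $W_i$, each side is a term of height at most $\rho M$ whose variables are replaced by $\bot$ or by derivatives of $S$ by at most $L'+M$ letters. By (D3) and the choice of $K$, both sides are near $S$. ∎

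**Lemma 8 (Cut-off).** *One can compute $d$ from the grammar so that the following holds for all patterns $(E,F)$ and all $\theta$. If $w$ has length $d$ and is a prefix of a witness of $(E\theta,F\theta)$, then the play on $w$ produces an output.*

*Proof.* Define
$$g(s)\triangleq t+M(K+1+2\rho t),\quad\text{where }t=s+M+L .$$
Let $m$ bound the number of positions at depth $K+M+1$ in a pair of terms. Let $h(j)$ bound the size of finite terms of height at most
$$K+M+1+\rho\,(g^j(0)+2M). \tag{2}$$
None of these depends on $d$. Put $r=B(m,h)+1$ and $d=g^r(0)+2M$. Suppose that the play on $w$ produces no output.

*The play balances at least $r$ times.* Let $t$ be $0$ or $t_j+M+L$, and let $t'=t+M(K+1+2\rho t)\le d-M$. If no further balancing occurs before $t'$, both sides are unlocked and sink throughout $[t,t')$. By (1), Lemma 6 and (D3), both are small at time $t'$, so the play stops. This is excluded. By induction, $t_j$ exists and $t_j\le g^j(0)$ for all $j\le r$. In particular, $t_r+M\le d-M$.

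*The balanced pairs are instances of terms over $m$ variables.* Say that the pivots lie on a run of $E$. By Lemma 7, this run meets no deep term up to and including $W_r$. Let $E^\circ$ be $E$ with the subterm occurrences at depth $K+M+1$ replaced by distinct fresh variables, and write $E=E^\circ\tau$.

Let $W_j=E\cdot z$ along this run, and let $|v|\le M$. No prefix of $zv$ leads $E^\circ$ to a variable. Otherwise, by (D2), the run would have been at depth $K+1$ at least $M$ letters earlier, and would have met a deep term during $z$. So (D1) gives
$$W_j\cdot v=(E^\circ\cdot zv)\,\tau .$$
By Definition 2, the pair at time $t_j+M$ is therefore $(E_j\tau,F_j\tau)$, for finite terms $E_j,F_j$ over the variables of $E^\circ$. Since $|z|\le g^j(0)$, their heights are bounded by (2), and their sizes by $h(j)$.

By (P2), the level of $(E_j\tau\theta,F_j\tau\theta)$ is $\mathrm{lev}(E\theta,F\theta)-t_j-M$. These $r$ levels are finite and strictly decreasing, which contradicts Lemma 4. ∎

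From now on, $d$ has this value.

**Theorem 1 (Local Decomposition).** *The set $\mathcal C$ is a contract, computable from the grammar. A ground pair $(T,U)$ is the conclusion of an instance of a clause of $\mathcal C$ if and only if $\mathrm{lev}(T,U)\ge d$. In that instance:*

1. *each premise has level at least $\mathrm{lev}(T,U)-d$;*
2. *each side of each premise is near a subterm that occurs in $T$ or $U$ at depth greater than $K$.*

*Proof.* There are finitely many patterns and words of length $d$, so $\mathcal C$ is finite and computable. Words shorter than $d$ do not lead a pattern to a variable. Hence $(E,F)$ is compatible exactly when $\mathrm{lev}(E\theta,F\theta)\ge d$, for any $\theta$.

If this level is finite and at least $d$, take the first $d$ letters of a witness. By Lemma 8, the play on this word outputs a premise at a time $t>0$. By (P2), its instance has a strictly smaller level. So the clause is valid. Item 1 is (P1), and item 2 is the stopping condition. ∎

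## 6 Verification of Client Equivalence

Let $\mathcal C_\psi$ be the contract generated from the grammar of $\psi$. We can now prove the main result.

**Theorem 2 (Completeness).** *Fix a finite uninterpreted vocabulary and a library $\psi$. Two clients $c,c'$ of total size $n$ are equivalent if and only if, for every type $\gamma$, the pair $([\![c]\!]_\gamma,[\![c']\!]_\gamma)$ has a certificate for the finite contract $\mathcal C_\psi$. The certificate can be chosen with $O(n)$ pairs, each described by a bounded number of symbols and references to the clients. If the clients are loop-free, it can also be chosen non-circular.*

*Proof.* Lemmas 5 and 1 show that certificates imply equivalence.

Conversely, let $\mathcal S$ be the set of subterms of the translations of $c$ and $c'$. Let $\mathcal U$ be the set of terms near some member of $\mathcal S$. Then $\mathcal S\subseteq\mathcal U$ and $|\mathcal U|=O(n)$. A subterm at depth greater than $K$ in a member of $\mathcal U$ belongs to $\mathcal S$. By Theorem 1(2),
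$$\text{if both sides of a conclusion are in }\mathcal U\text{, so are both sides of each premise.} \tag{3}$$

List the pairs of $\mathcal U$ that are related by $\sim$. Go through the list, and put a pair into $I$ unless it is in the equivalence generated by the pairs already chosen. Then $|I|<|\mathcal U|$, and $I^*$ coincides with $\sim$ on $\mathcal U$. Each pair of $I$ has infinite level, so it is the conclusion of an instance of a clause. By (3) and Theorem 1(1), the premises are pairs of $\mathcal U$ of infinite level, so they are in $I^*$. By Lemma 1, $I$ is a certificate for all the required pairs.

If the clients are loop-free, all terms of $\mathcal U$ are finite. Order the list by the larger of the two heights in each pair. A term near $S$ is at most $K$ higher than $S$. By Theorem 1(2), both sides of a premise are therefore lower than the higher side of the conclusion. So each premise comes earlier in the list, and $I$ is non-circular. ∎

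Certificates can be found by the method that Hopcroft and Karp [12] devised for finite automata.

**Theorem 3 (Nearly Linear Verification).** *Fix a finite uninterpreted vocabulary and a library $\psi$. For clients of total size $n$, equivalence can be decided, and certificates produced, in time $O(n\,\alpha(n))$. If the clients are not equivalent, there is an interpretation and a state from which one of them terminates after $O(n)$ actions and the other does not end in the same state.*

*Proof.* Name a term of $\mathcal U$ by a node of the client graph together with a *shape*, that is, a term of height at most $K$ whose variables denote positions of depth at most $K$. There are $O(n)$ names. Store each side of each premise of $\mathcal C_\psi$ as a deep position of the pattern together with a shape. Given two names, we can then find their pattern and the names of the premises in constant time.

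For each type $\gamma$, keep a union-find structure on names and a worklist that initially holds $([\![c]\!]_\gamma,[\![c']\!]_\gamma)$. Remove pairs from the worklist one at a time:

- if the two names are in the same class, discard the pair;
- otherwise, if the pattern is not compatible, report inequivalence;
- otherwise, merge the classes, record the pair, and add the premises of its clause to the worklist.

If the initial pair has infinite level, so do all later pairs, by Theorem 1(1). A report of inequivalence is therefore correct. If the worklist empties, the recorded pairs form a certificate. There are $O(n)$ merges, and each adds a bounded number of pairs. The time bound follows from the analysis of union-find [19].

For the last claim, observe that pairs of $\mathcal U$ take fewer than $|\mathcal U|$ distinct finite levels. Indeed, each such value $k$ makes the equivalence $\mathrm{lev}\ge k+1$ strictly finer on $\mathcal U$ than $\mathrm{lev}\ge k$. By Theorem 1 and (3), if a finite level $\lambda\ge d$ occurs, then so does a level in $[\lambda-d,\lambda-1]$. All finite levels are thus below $d\,|\mathcal U|$, and Lemma 1 applies. ∎

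## 7 Incompleteness of First-Order Contracts

Our clauses refer to continuations, whereas the relational properties of [3,4] refer only to the states before and after calls. We now show that properties of the latter kind are not enough when their assertions are first-order.

**Definition 7 (First-Order Contract).** A *first-order contract* is a sentence with two sorts, states and natural numbers. It may use equality, the tests, the graphs of the actions, and arbitrary relations on numbers. For each procedure $y$, it may also use a predicate $R_y(\sigma,\sigma',s)$, meaning that a call from $\sigma$ ends in $\sigma'$ after $s$ actions. It is *valid* if it holds in every interpretation.

Such a sentence can relate any number of calls, and it can express co-termination. Let $\mathit{Eq}_m$ be the sentence stating that if the clients $c_1^m$ and $c_2^m$ of Example 1 start in the same state and both terminate, their final states are equal. It is valid.

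**Theorem 4.** *Let $k\in\mathbb N$ and $m=2^{k+1}+1$. The valid first-order contracts of $\psi_0$ of quantifier rank at most $k$ do not together entail $\mathit{Eq}_m$ in first-order logic. Hence no finite set of valid first-order contracts entails all equivalences between loop-free clients of $\psi_0$.*

*Proof.* We build two structures that agree on sentences of rank $k$. The first satisfies all valid contracts, and the second violates $\mathit{Eq}_m$.

*The first structure.* For $N\ge2$, put $n_i=N^{i+1}$. Take as states the triples $(i,x,\epsilon)$ with $0\le i\le m$, $0\le x\le n_i$ and $\epsilon\in\{0,1\}$. We call $i$ the *layer*. The test $p$ holds when $x<n_i$, and
$$
a(i,x,\epsilon)=\begin{cases}(i,x+1,\epsilon)&x<n_i,\\(i+1,0,\epsilon)&x=n_i,\ i<m,\\(m,n_m,0)&x=n_i,\ i=m,\end{cases}
\qquad
b(i,x,\epsilon)=\begin{cases}(i,n_i,0)&i<m,\\(i,x,\epsilon)&i=m.\end{cases}
$$
All calls terminate, and their step counts do not depend on $\epsilon$. Since $2n_i\le n_{i+1}$, the results for $j\in\{1,2\}$ and $i<m$ are
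$$
\begin{aligned}
y_j(i,x,\epsilon)&=(i+1,\ j(n_i-x),\ \epsilon),&\qquad y_j(m,x,\epsilon)&=(m,n_m,0),\\
y_0(i,x,\epsilon)&=(i,n_i,0),& y_0(m,x,\epsilon)&=(m,n_m,\epsilon).
\end{aligned}
$$
Let $\mathfrak A$ be a nonprincipal ultraproduct of these structures over $N\geq 2$. By Łoś's theorem, it satisfies every valid contract. It is described by the same formulas, with $N$ an infinite hyperinteger. The powers of $N$ are then linearly independent over $\mathbb Q$.

*The second structure.* Let $Y$ be the $\mathbb Q$-span of $1,N^3,N^4,\dots,N^{m+1}$. Call a state $(i,x,\epsilon)$ *marked* if $i\ge2$ and
$$x\in\eta\,(N^2-2N)+Y\quad\text{for some }\eta\in\mathbb Q\setminus\{0\}.$$
For $i\ge2$ we have $n_i\in Y$. On these layers, the maps $x\mapsto x+1$ and $x\mapsto j(n_i-x)$ therefore send marked states to marked states and unmarked states to unmarked states. States with $x=0$ or $x=n_i$ are unmarked.

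Let $f$ flip $\epsilon$ in marked states and fix all other states. On layers $2,\dots,m$, this involution preserves $p$ and commutes with $a$, $b$, $y_1$ and $y_2$. It commutes with $y_0$ on layers $2,\dots,m-1$.

Obtain $\mathfrak B$ from $\mathfrak A$ by replacing $y_0$ with $y_0\circ f$ on layer $m$, keeping the step counts. With numbers mapped to themselves:

- the identity is an isomorphism between the restrictions of $\mathfrak A$ and $\mathfrak B$ to layers $0,\dots,m-1$;
- $f$ is an isomorphism between their restrictions to layers $2,\dots,m$.

*The structures agree up to rank $k$.* By the Ehrenfeucht–Fraïssé theorem [15], it suffices that Duplicator can maintain a partial isomorphism for $k$ rounds. She keeps an interval of layers containing no chosen state. Initially it is $[2,m-1]$, which has $2^{k+1}-1$ elements. When Spoiler chooses a state whose layer is in the interval, she removes that layer and keeps the larger remaining part. She answers states below the interval by the identity, states above it by $f$, and numbers by themselves.

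After $k$ rounds the interval is still nonempty. No atomic relation holds between states whose layers differ by more than one. So her answers form a partial isomorphism.

*The second structure violates $\mathit{Eq}_m$.* Start in $(0,0,0)$. After two calls, $c_1^m$ is in the unmarked state $(2,N^2-N,0)$, and $c_2^m$ is in the marked state $(2,N^2-2N,0)$. The remaining calls to $y_1$ preserve this difference. In $\mathfrak B$, the first client thus ends in $(m,n_m,0)$ and the second in $(m,n_m,1)$. ∎

## 8 Related Work

*Relational Property Verification.* The method of [3] uses ordinary contracts for procedure calls, and its extension [4] adds relational ones. Godlin and Strichman [10] give proof rules for the equivalence of recursive procedures. Hawblitzel et al. [11] combine mutual summaries with relative termination. Cheng and Farzan [7] construct families of product programs for recursive code. These methods handle interpreted data, which ours does not. They prove a given property from suitably chosen annotations, whereas Theorem 2 provides one finite specification for all clients.

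*Equivalence of Program Schemes.* Our programs are monadic recursion schemes [1,9]. The closest earlier results are the complete proof systems of Sénizergues [16], Stirling [18] and Jančar [13]. Jančar shows that each grammar has a finite *sufficient basis* of equations between possibly infinite terms. A proof from that basis still executes the two given terms, to a depth that depends on them, and uses their derivatives as circular hypotheses. Theorem 1 confines this reasoning to the validation of finitely many clauses over finite terms.

For context-free processes, bisimilarity is generated by finitely many unconditional equations [6,8]. Theorems 2 and 4 describe the situation for deterministic recursive programs: finitely many conditional equations suffice, while finitely many equations between loop-free commands need not.

Smolka et al. [17] decide the equivalence of uninterpreted while programs in nearly linear time, for a fixed number of tests. Theorem 3 obtains that bound in the presence of an arbitrary fixed recursive library, with the set of actions also fixed. For a fixed grammar, Jančar [14] bounds finite levels quadratically in the size of the terms, in the more general nondeterministic case. Our bound is linear in the deterministic case.

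*Unprovability Results.* Berardi and Tatsuta [2] use a nonstandard model to show that adding inductive predicates can make more statements provable by induction. Theorem 4 concerns a different limitation, since it grants all valid contracts up to a given rank. Twisting a two-fold copy of a structure in a way that cannot be seen locally is an idea we take from Cai, Fürer and Immerman [5].

## 9 Conclusion

For equivalence of deterministic programs over a fixed uninterpreted vocabulary, relational verification can be made fully modular. Every recursive library has a finite contract that proves all equivalences between its non-recursive clients, without code transformation or further induction over the library. Once the contract is computed, clients are checked in nearly linear time. The contract speaks about continuations, and first-order properties of the calls cannot replace it in general.

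Several questions remain. Our generator produces very large contracts, while Example 1 suggests that useful ones can be small, so clauses should be generated on demand. It is open whether auxiliary loops in specifications always allow a finite contract made of unconditional equations. Finally, our proofs have not been mechanized. A checker for Definition 4, whose soundness is Lemma 5, would be a natural addition to the Coq development of [3].
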